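# Polynomial Length Decision Lists Are Not Exactly Learnable by Lists of Length $2^{n^{1/2-\delta}}$ in Exponential Time, Unless NP Has Randomized Subexponential Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty's algorithm exactly learns polynomial length decision lists, with terms of any size, in time $2^{\tilde O(\sqrt n)}$. Its hypotheses are decision lists of length $2^{\tilde O(\sqrt n)}$. We show that the exponent $1/2$ in this length is optimal even for exponential time algorithms, unless NP has randomized subexponential time algorithms. Under this assumption, for every $\delta>0$ and $C$ there is a $c$ such that lists of length $n^c$ cannot be exactly learned in time $2^{n^C}$ by lists of length $2^{n^{1/2-\delta}}$. The same holds for finding a list consistent with a given sample.

## 1 Introduction

A basic problem in computational learning theory is to find a short hypothesis for data that is known to have one. In [B96] Bshouty showed that a decision list of length $s$ over $n$ variables can be rewritten with terms of size $O(\sqrt{n\log s\log n})$. This gave a $2^{\tilde O(\sqrt n)}$ time exact learning algorithm for polynomial length decision lists, and in particular for polynomial size DNF. For DNF the time was later reduced to $2^{\tilde O(n^{1/3})}$, using threshold functions as hypotheses [KS04].

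The rewriting is expensive, since a target of polynomial length is learned as a list of length $2^{\tilde O(\sqrt n)}$. One would expect more time to buy a shorter list. For a DNF with $s$ terms it does: greedy covering with all $3^n$ terms finds a consistent DNF with $O(sn)$ terms in time $2^{O(n)}$.

We show that decision lists behave differently. Assume that NP does not have randomized subexponential time algorithms. Then for every $\delta>0$ and $C$ there is a $c$ such that no $2^{n^C}$ time algorithm can tell samples that have a consistent list of length $n^c$ from samples that have none of length $2^{n^{1/2-\delta}}$. So length $2^{\tilde O(\sqrt n)}$ is reached in subexponential time, and no smaller power of $n$ in the exponent is reached in exponential time. The lower bound applies to exact learning with decision list hypotheses. It also applies to PAC-learning when the bound on the length does not depend on the error parameter. The best earlier gap that we know for polynomial length lists is a fixed power of $n$, against polynomial time [HJLT96].

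The construction also gives a bound for lists of single literals over $\nu$ variables. Under the same assumption, quasipolynomial time algorithms cannot tell length polylogarithmic in $\nu$ from length $2^{(\log \nu)^{1-\delta}}$.

The proof turns a 3CNF formula into a game whose positions are much shorter than the formula. A prover who knows a satisfying assignment needs only polynomially many positions. If the formula is unsatisfiable, the prover gives different answers in different plays. Random codes preserve these differences after the plays themselves are forgotten, and the number of positions doubles in every round. We then encode the game so that a short consistent list must spell out all the positions of some strategy.

Section 2 contains the definitions and the earlier work. Section 3 states the reduction and derives the lower bounds. Sections 4 and 5 prove the two halves of the reduction.

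## 2 Preliminaries

Here we fix the learning model and the objects used in the reduction, and review related results. Logarithms are to base 2.

### 2.1 The Learning Model

In exact learning from *equivalence queries* [A88], the learner proposes a hypothesis. It is either told that the hypothesis equals the target, or given an assignment on which they differ. In *PAC-learning* [Val84], the learner receives labeled examples from an arbitrary distribution and must output a hypothesis with error at most $\epsilon$. All algorithms may be randomized and must succeed with probability at least $2/3$.

A *sample* is a set of pairs $(x,\beta)\in\{0,1\}^n\times\{0,1\}$. A function $f$ is *consistent* with it if $f(x)=\beta$ for all its pairs. A sample can be written in $2^{O(n)}$ bits.

A 3CNF formula has *size* $N$ if it has at most $N$ variables and at most $N$ clauses. Our only complexity assumption is the following.

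**Assumption A:** For some $\alpha>0$, no randomized algorithm decides the satisfiability of 3CNF formulas of size $N$ in time $2^{O(N^\alpha)}$.

Equivalently, $\mathrm{NP}\not\subseteq\bigcap_{\alpha>0}\mathrm{BPTIME}(2^{N^\alpha})$.

### 2.2 Decision Lists and AND/OR Systems

A *term* is a conjunction of literals, possibly empty. A *decision list* of *length* $s$ is a sequence $((T_1,\beta_1),\ldots,(T_s,\beta_s))$ of terms and bits in which every assignment satisfies some term. Its value on $x$ is the bit of the first term that $x$ satisfies. It is a *$k$-decision list* if every term has at most $k$ literals. When $k$ is not mentioned, the terms are unrestricted.

An *AND/OR system* has a finite set of *claims*, one of which is the *root*. Every claim has a family of *challenges*, possibly empty. A challenge is a set of claims, possibly empty, called its *answers*. Every claim has an integer *rank*, and the answers to its challenges have larger rank.

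A *solution* is a set $S$ of claims that contains the root and contains an answer to every challenge of every member of $S$.

The system has *name length* $w$ if the claims are distinct strings in $\{0,1\}^w$ and each has at most $2^w$ challenges. It is *binary* if every challenge has at most two answers.

### 2.3 Previous Results

Rivest [R87] showed how to find a consistent $k$-decision list, when one exists, in time polynomial in $n^k$ and the sample size. Helmbold, Sloan and Warmuth [HSW90] gave an $n^{O(k)}$ time algorithm with equivalence queries. Combined with Lemma 1 of [B96], both handle targets of length $s$ with hypotheses of length
$$2^{O(\sqrt{n\log s}\,\log^{3/2}n)}. \tag{1}$$

Hancock, Jiang, Li and Tromp [HJLT96] proved that it is NP-hard to approximate the shortest consistent decision list within some fixed power of $n$. For $k$-decision lists they ruled out a ratio of $2^{\log^{1-\delta}n}$, unless NP has quasipolynomial time algorithms. A sample of polynomial size can always be memorized by a list of polynomial length. Gaps like ours therefore need much larger samples, and we measure them in terms of $n$.

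For DNF hypotheses, Hellerstein et al. [HKSS12] gave a $2^{\tilde O(\sqrt n)}$ time algorithm with equivalence queries, which is optimal in that model. Query lower bounds do not restrict the learners considered here, which have time for $2^n$ queries. Computational lower bounds for PAC-learning with DNF hypotheses appear in [ABFKP08, KST23].

Finding a smallest solution of an AND/OR system is essentially finding a shortest Horn proof. Alekhnovich et al. [ABMP01] showed that this is hard to approximate within $2^{\log^{1-\delta}M}$ on instances of size $M$, again unless NP has quasipolynomial time algorithms. We need such a gap when the optimum is only polylogarithmic in $M$.

The result closest in spirit is the theorem of Atserias and Müller [AM20] that short resolution refutations are hard to find. In that setting the width method of [BW01] plays the role of Bshouty's lemma. Our proof uses neither these hardness results nor the PCP theorem.

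## 3 The Lower Bound

Our main technical result is the following reduction.

**Lemma 1:** Let $0<\delta<1/2$ and $0<\gamma<1$. There are a constant $c$ and a randomized algorithm that maps a 3CNF formula $\phi$ of sufficiently large size $N$ to a sample over $n\le N^{3\gamma}$ variables, in time $2^{O(n)}$. With probability $1-o(1)$:

1. If $\phi$ is satisfiable, some decision list of length at most $n^c$ is consistent with the sample.
2. If $\phi$ is unsatisfiable, no decision list of length at most $2^{n^{1/2-\delta}}$ is consistent with the sample.

The lower bounds follow from it.

**Theorem 1:** Suppose Assumption A holds. For every $0<\delta<1/2$ and $C\ge1$ there is a constant $c$ for which the following tasks are impossible. Here a list is called *short* if its length is at most $2^{n^{1/2-\delta}}$.

1. Distinguishing, in time $2^{n^C}$, samples that have a consistent decision list of length at most $n^c$ from samples that have no consistent short list.
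2. Exactly learning decision lists of length at most $n^c$ from equivalence queries in time $2^{n^C}$, with short lists as hypotheses.
3. PAC-learning decision lists of length at most $n^c$ in time $2^{n^C}/\epsilon^C$, with a short list as output for every $\epsilon$.

By (1), the theorem fails if $1/2-\delta$ is replaced by $1/2+\delta$ and $C>1$. The constant $c$ has to grow with $C$, because exhaustive search takes time $2^{O(n^{c+1})}$. Part 3 uses an exponentially small $\epsilon$, and we make no claim about constant error.

**Proof of Theorem 1:** Apply Lemma 1 with $\gamma=\alpha/(3C)$, where we may assume $\alpha\le1$. We show that an algorithm for any of the tasks decides $\phi$ in time $2^{O(n^C)}\le 2^{O(N^\alpha)}$. For task 1 this is immediate.

For task 2, run the learner for its allotted time. Accept if it produces a short list that is consistent with the sample. Answer every inconsistent query with an example from the sample on which the hypothesis errs. If $\phi$ is satisfiable, these are legal counterexamples for a target of length at most $n^c$, so the learner reaches a consistent short list. If $\phi$ is unsatisfiable, no such list exists.

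For task 3, run the learner for its allotted time on the uniform distribution over the sample, with $\epsilon=2^{-n-1}$. Use the same acceptance rule. When $\phi$ is satisfiable the sample has at most $2^n$ pairs, so error at most $\epsilon$ implies consistency.

In each case a constant number of repetitions gives success probability at least $2/3$. □

Lemma 1 is the composition of two reductions, which are proved in Sections 4 and 5.

**Lemma 2:** Given a binary AND/OR system of name length $w$ and an integer $t\ge5$, one can construct a sample over $n=20t(w+2)$ variables, in time $2^{O(n)}$, with the following properties.

1. If the system has a solution $S$, some decision list of length $40t|S|+1$ is consistent with the sample.
2. If a decision list of length at most $2^t$ is consistent with the sample, the system has a solution of size at most $3t2^t+1$.

**Lemma 3:** Fix an integer $m\ge2$ and $0<\gamma<1$. There is a randomized algorithm that maps a 3CNF formula $\phi$ of size $N$ to a binary AND/OR system of name length $w=\Theta(N^{\gamma+1/m})$, in time $2^{O(w)}$. Let $b=\lceil N^\gamma\rceil$. With probability $1-o(1)$:

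1. If $\phi$ is satisfiable, the system has a solution of size $N^{O(1)}$.
2. If $\phi$ is unsatisfiable, the system has no solution of size at most $2^b$.

The hidden constants depend only on $m$ and $\gamma$.

**Proof of Lemma 1:** Apply Lemma 3 with $m=\lceil 1/(\gamma\delta)\rceil$, and then Lemma 2 with $t=\lfloor b/2\rfloor$. Then $n=\Theta(N^{2\gamma+1/m})$, so $N^\gamma\le n\le N^{3\gamma}$ for large $N$.

If $\phi$ is satisfiable, there is a consistent list of length $N^{O(1)}$, which is at most $n^c$ for a suitable $c$. If $\phi$ is unsatisfiable, there is no consistent list of length at most $2^t$, because $3t2^t+1\le2^b$. Finally,
$$n^{1/2-\delta}=O\big(N^{\gamma(2+\delta)(1/2-\delta)}\big)=o(t). \qquad\square$$

The same samples give a lower bound for lists of single literals.

**Theorem 2:** Suppose Assumption A holds. For every $0<\delta<1/2$ and $C\ge3$ there is a constant $c$ with the following property. No algorithm that runs in time $2^{(\log\nu)^C}$, on samples of at most $2^{(\log\nu)^2}$ examples over $\nu$ variables, distinguishes these two cases:

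1. Some 1-decision list of length at most $(\log\nu)^c$ is consistent with the sample.
2. No 1-decision list of length at most $2^{(\log\nu)^{1-\delta}}$ is consistent with the sample.

In particular, under Assumption A, no polynomial time algorithm finds a consistent 1-decision list whose length is polynomial in the optimal length and the logarithm of the input size. The proof of Theorem 2 is at the end of Section 4.

## 4 Decision Lists for AND/OR Systems

We now prove Lemma 2. The second part uses a random restriction that disables blocks of variables, in the manner of the relativization arguments of [DR03, AM20].

**Proof of Lemma 2:** Split the $n$ variables into $20t$ *slots* of $w+2$ bits each. A *signed claim* is a pair $(\tau,\beta)$ of a claim and a bit. We encode it by the name of $\tau$, the bit $\beta$, and a last bit that makes the number of ones even. All other strings of $w+2$ bits are *blank*. In particular, every string of odd weight is blank. An assignment *contains* a signed claim if one of its slots holds the encoding.

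The pair $(x,\beta)$ is in the sample if both of the following hold.

- $x$ contains $(\mathrm{root},\beta)$.
- Whenever $x$ contains $(\tau,1-\beta)$, there is a challenge $D$ of $\tau$ such that $x$ contains $(\tau',\beta)$ for all $\tau'\in D$.

The sample can be listed in time $2^{O(n)}$.

*Part 1.* Go through the claims $\tau\in S$ in order of decreasing rank. For every slot and every bit $\beta$, write the term stating that the slot holds $(\tau,\beta)$, with output $\beta$. End with the empty term and output 0. The length is $40t|S|+1$.

Let $(x,\beta)$ be in the sample. Since $x$ contains $(\mathrm{root},\beta)$, the first term that it satisfies comes from some $(\tau,\beta')$ with $\tau\in S$. Suppose $\beta'\ne\beta$. Then $x$ contains all the answers to some challenge of $\tau$, signed with $\beta$. One of these answers is in $S$ and has larger rank than $\tau$. So $x$ satisfies an earlier term, a contradiction.

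*Part 2.* Take a consistent list of length at most $2^t$, and delete its unsatisfiable terms. A term *touches* a slot if it has a literal in that slot.

Choose a random restriction as follows. Independently, each slot is left free with probability $1/2$, and is otherwise fixed to a uniformly random string of odd weight. A term *survives* if the restriction falsifies none of its literals.

Each slot that a term touches falsifies it with probability at least $1/4$. Hence the probability that some term touching more than $3t$ slots survives is at most
$$2^t(3/4)^{3t}=(27/32)^t<1/2.$$
With probability at least $1/2$ there are at least $10t$ free slots. So we can fix a restriction with at least $10t$ free slots, under which every surviving term touches at most $3t$ slots.

A term *names* $\tau$ if it fixes all the bits of some slot to the encoding of $(\tau,0)$ or $(\tau,1)$. Let $M$ consist of the root and all claims named by surviving terms. Then $|M|\le3t2^t+1$.

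Define $G\subseteq M$ in order of decreasing rank: a claim of $M$ belongs to $G$ if each of its challenges has an answer in $G$. If the root is in $G$, then $G$ is a solution and we are done. Suppose it is not.

Let $T$ be the first surviving term that names no claim of $G$. Such a term exists, because an extension of the restriction in which all slots are blank satisfies some term. Every claim $\tau$ named by $T$ lies in $M\setminus G$, so it has a challenge $D_\tau$ with no answer in $G$.

For $\beta\in\{0,1\}$, extend the restriction to an assignment $x_\beta$ as follows.

- In each free slot that $T$ touches, satisfy the literals of $T$. If $T$ leaves some bit of the slot unspecified, give the slot odd weight.
- In the free slots that $T$ does not touch, write $(\mathrm{root},\beta)$. Also write $(\tau',\beta)$ for every $\tau$ named by $T$ and every $\tau'\in D_\tau$.
- Make the remaining slots blank.

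The second step needs at most $6t+1$ slots, and at least $7t$ are available.

Every claim that occurs in $x_\beta$ with sign $1-\beta$ is named by $T$. Therefore $(x_\beta,\beta)$ is in the sample.

No claim of $G$ occurs in $x_\beta$. Every term before $T$ either does not survive or names a claim of $G$, so it is false on $x_\beta$. Thus $T$ is the first satisfied term on both $x_0$ and $x_1$. The list gives them the same value, which contradicts consistency. □

**Proof of Theorem 2:** Take the sample from the proof of Lemma 1, with $\gamma=\alpha/(3C)$. Introduce one new variable for each slot and each string of $w+2$ bits. The variable is true when the slot holds that string. There are $\nu=20t2^{w+2}$ new variables, so $\log\nu=\Theta(w)$. Since $t=o(w)$, the number of examples is at most $2^{n+1}\le2^{(\log\nu)^2}$.

If $\phi$ is satisfiable, the list built in Part 1 above is a 1-decision list in the new variables. Its length is $N^{O(1)}=(\log\nu)^{O(1)}$.

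Conversely, a new variable is a term in the old variables, and its negation is a disjunction of $w+2$ old literals. So a 1-decision list of length $L$ in the new variables gives a decision list of length at most $(w+2)L$ in the old ones. If $\phi$ is unsatisfiable, consistency therefore forces $L>2^t/(w+2)$. This exceeds $2^{(\log\nu)^{1-\delta}}$, because
$$(\log\nu)^{1-\delta}=O\big(N^{\gamma(1-\delta^2)}\big)=o(t).$$
Since $\log\nu\le n$, a distinguishing algorithm would decide $\phi$ in time $2^{O(N^\alpha)}$. □

## 5 AND/OR Systems for 3CNF

This section proves Lemma 3. Throughout, $m$ and $\gamma$ are fixed and $N$ is large.

The game below has one main token and several probes. The probes pick up the prover's inconsistent answers. They are carried along axis-parallel lines of a low degree extension, a device from interactive proofs [BFL91]. The main token accumulates the inconsistencies and is carried by random codes. Each round loses a constant factor to these codes, and we use enough probes to gain a larger constant factor.

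### 5.1 Parameters and Codes

Let $\kappa=1/(144m^2)$, and choose a constant $K$ such that
$$(3/2)^K(\kappa/2)^m\ge2. \tag{2}$$
Let $h=\lceil N^{1/m}\rceil$. Choose a prime $p=\Theta(h)$ such that
$$h/p\le\kappa\,2^{-K-1}. \tag{3}$$
In particular $h/p\le1/(4m)$.

Let $F$ be the field with $p$ elements. Identify the variables of $\phi$ with distinct points of $\{0,\ldots,h-1\}^m\subseteq F^m$. A *line in direction $i$* is obtained by fixing all coordinates except the $i$th. We index its points by their $i$th coordinate. There are $\Lambda=mp^{m-1}$ lines.

Let
$$\Sigma=F^K\times\{0,1\}^{8mb}.$$
For large $N$ we have $|\Sigma|\le2^{16mb}$. A *word* is a function $u:F\to\Sigma$. For every line $\lambda$, choose a code $\Gamma_\lambda$ by including each word with probability $\theta=2^{-4bp}$. All these choices are independent, and they are the only randomness in the reduction.

The next lemma gives the two properties that we need. Its second part is a form of the standard list recovery bound for random codes (see [G04]).

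**Lemma 4:** Fix any function $\Pi:F^m\to F^K$. With probability $1-o(1)$ the following hold.

1. There is a function $R^*:F^m\to\Sigma$ whose first component is $\Pi$ and whose restriction to every line $\lambda$ is in $\Gamma_\lambda$.
2. For every line $\lambda$ and every $U\subseteq\Gamma_\lambda$ with $|U|\le2^b$,
$$\frac1p\sum_{y\in F}\big|\{u(y):u\in U\}\big|\ \ge\ \kappa|U|.$$

**Proof:** *Part 1.* Call a function with first component $\Pi$ *valid* if its restrictions to all lines are codewords. Let $X$ be the number of valid functions. Each function is valid with probability $\theta^\Lambda$.

Two functions that agree at exactly $a$ points coincide on at most $ma/p$ lines. So both are valid with probability at most
$$\theta^{2\Lambda-ma/p}=\theta^{2\Lambda}2^{4mba}.$$
Two independent uniformly random functions with first component $\Pi$ agree at each point independently, with probability $2^{-8mb}$. Since $p^m=O(N)$,
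$$\frac{\mathbf E[X^2]}{\mathbf E[X]^2}\le\big(1+2^{-4mb}\big)^{p^m}=1+o(1).$$
Hence $\Pr[X>0]\ge\mathbf E[X]^2/\mathbf E[X^2]=1-o(1)$.

*Part 2.* Let $1\le\ell\le2^b$. An *$\ell$-box* is specified by a set $Y\subseteq F$ with $|Y|\ge(1-\frac1{8m})p$ and, for each $y\in Y$, a list of $\ell$ symbols with repetitions allowed. It consists of the words $u$ such that $u(y)$ is in the list of $y$ for every $y\in Y$.

An $\ell$-box has at most $\ell^p|\Sigma|^{p/(8m)}\le2^{3bp}$ words. The probability that it contains at least $18m\ell$ words of a given $\Gamma_\lambda$ is therefore at most
$$\big(2^{3bp}\theta\big)^{18m\ell}=2^{-18mbp\ell}.$$
The number of $\ell$-boxes is at most $2^p|\Sigma|^{p\ell}\le2^{17mbp\ell}$. Take a union bound over all boxes, all $\ell$ and all lines. With probability $1-o(1)$, no $\ell$-box contains $18m\ell$ words of any $\Gamma_\lambda$.

Assume this event. Take a nonempty $U$ as in the statement, and put $\ell=\lfloor|U|/(18m)\rfloor$. If $\ell=0$, every summand is at least $1\ge\kappa|U|$. Otherwise $U$ lies in no $\ell$-box. Then more than $p/(8m)$ summands are at least $\ell+1>|U|/(18m)$, and the average is at least $\kappa|U|$. □

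### 5.2 The Game

We describe the system as a game between a challenger and a prover. The claims are the reachable positions. In each step, the options of the challenger are the challenges, and the positions that the prover can produce in reply are the answers. The rank of a position is the number of steps played.

The game uses the following tokens:

- a *main token*, with a location $x\in F^m$ and a value $R\in\Sigma$;
- up to $K$ *probes*, where probe $k$ has a location $z_k\in F^m$ and a value $\sigma_k\in F$.

A set of tokens *moves in direction $i$* in two steps.

**(M1)** There is a single challenge. For each moving probe $k$, the prover writes a polynomial $g_k$ over $F$ of degree less than $h$ with $g_k(z_{k,i})=\sigma_k$. If the main token moves, the prover also writes a word $u\in\Gamma_\lambda$ with $u(x_i)=R$, where $\lambda$ is the line through $x$ in direction $i$.

**(M2)** The challenger picks $y\in F$, and there is a single answer. The $i$th coordinate of every moving token becomes $y$. A moving probe takes the value $g_k(y)$, and the main token, if it moves, takes the value $u(y)$. The polynomials and the word are erased.

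The root has one challenge. The prover answers it by placing the main token at the origin, with any value. Then $b+1$ rounds are played, each with three stages.

1. For $k=1,\ldots,K$:

   (a) The challenger picks a clause. The prover writes an assignment to its variables that satisfies it.

   (b) The challenger picks a variable $v$ of this clause. Probe $k$ is placed at $v$, and its value is the bit assigned to $v$. The clause and the assignment are erased.

   (c) Probe $k$ alone moves in directions $1,\ldots,m$, in this order.

2. All $K+1$ tokens move together in directions $1,\ldots,m$. After this they have the same location.

3. There is a single challenge. If the first component of $R$ equals $(\sigma_1,\ldots,\sigma_K)$, its only answer is the position with the probes erased. Otherwise it has no answer.

Positions after the last round have no challenges.

A position records only its *control* and its *data*. The control consists of the step number, the current locations, and the current clause if there is one. The data consists of the current values and any assignment, polynomials and word that have not been erased.

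The control has $O(\log N)$ bits and the data has $O(pb)$ bits. So we can use names of length $w_0=\Theta(pb)=\Theta(N^{\gamma+1/m})$. Every position has at most $N$ challenges. The codes and the whole system can be generated in time $2^{O(w_0)}$.

### 5.3 Satisfiable Formulas

**Lemma 5:** If $\phi$ is satisfiable, then with probability $1-o(1)$ the game has a solution of size $N^{O(1)}$.

**Proof:** Fix a satisfying assignment. By interpolation, extend it to a polynomial $P:F^m\to F$ of degree less than $h$ in each variable. Apply part 1 of Lemma 4 with $\Pi=(P,\ldots,P)$ to obtain $R^*$.

The prover starts with the value of $R^*$ at the origin and answers every clause with the fixed assignment. In step (M1) it writes the restrictions of $P$ and $R^*$ to the relevant lines.

With this strategy, $R=R^*(x)$ and $\sigma_k=P(z_k)$ at all times. In Stage 3 all locations are equal, so the challenge has an answer. Hence the positions reached by this strategy form a solution. In each of them the control determines the data, and there are only $N^{O(1)}$ controls. □

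### 5.4 Unsatisfiable Formulas

**Lemma 6:** Suppose that $\phi$ is unsatisfiable and that the codes satisfy part 2 of Lemma 4. Then the game has no solution of size at most $2^b$.

**Proof:** Suppose $S$ is a solution with $|S|\le2^b$. For every challenge of every position in $S$, fix an answer in $S$. All plays below use these answers.

A *bundle* is a set of positions in $S$ that have the same control. We show that after $j$ rounds there is a bundle of size at least $2^j$. For $j=b+1$ this contradicts $|S|\le2^b$.

For $j=0$, take the answer to the challenge of the root. Now let $A$ be a bundle at the start of a round. Its positions have distinct values of the main token.

*Stage 1 gains a factor of $(3/2)^K$.* Let $\pi\in S$ be a position just before step (a) for probe $k$. The prover's replies at $\pi$ give a satisfying assignment for each clause. These assignments cannot all agree on their common variables, since $\phi$ is unsatisfiable. So some variable $v$ gets the value 0 in one clause and 1 in another. After step (b), this gives two positions in $S$ that have probe $k$ at $v$ and differ only in $\sigma_k$.

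Consider any two positions that differ only in $\sigma_k$, just before probe $k$ moves. The polynomials written from them are different, so they agree at fewer than $h$ points. For at least $p-h$ choices of $y$, the two resulting positions again differ exactly in $\sigma_k$.

After step (c), the location of the probe is the sequence of the challenger's $m$ choices. Therefore, for a fraction at least $(1-h/p)^m\ge3/4$ of the points $z\in F^m$, the position $\pi$ leads to two positions in $S$ that have probe $k$ at $z$ with different values.

Now take a bundle just before step (a) for probe $k$. By averaging, a single $z$ works for at least $3/4$ of its positions. For each of these positions keep exactly two successors at $z$. Successors of different positions are different, because the other tokens have not changed. The new bundle is at least $3/2$ times as large as the old one, and the number of occurrences of each value of the main token at most doubles.

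Doing this for $k=1,\ldots,K$ gives a bundle of size at least $(3/2)^K|A|$ with the following property:

$(*)$ No value of the main token occurs in more than $2^K$ positions.

*Each move of Stage 2 keeps a fraction $\kappa/2$.* Let $B$ be a bundle with property $(*)$, just before a move. We find a bundle with property $(*)$ and size at least $\kappa|B|/2$ just after the move.

From each position of $B$ the prover writes a word $u$ and a vector of polynomials $g=(g_1,\ldots,g_K)$. All the words belong to the same code $\Gamma_\lambda$. The pair $(u,g)$ determines the position of $B$ from which it was written, so there are $|B|$ distinct pairs.

Let $d(u)$ be the number of pairs with word $u$. Since $u$ determines the value of the main token, $d(u)\le2^K$. For $r\ge1$ let $U_r=\{u:d(u)\ge r\}$. Then
$$\sum_r|U_r|=|B|\qquad\text{and}\qquad|U_r|\le|S|\le2^b.$$

For $y\in F$ define a bundle $B_y$ as follows. For each symbol $R'\in\{u(y):u\in U_1\}$, select one word $u\in U_1$ with $u(y)=R'$ and with $d(u)$ as large as possible. Put in $B_y$ the positions that challenge $y$ produces from the pairs with a selected word. Then $B_y$ has property $(*)$.

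For each $R'$, the selected word has $d(u)\ge r$ exactly when $R'\in\{u'(y):u'\in U_r\}$. So the number of pairs used is
$$\sum_{r\ge1}\big|\{u(y):u\in U_r\}\big|.$$
By part 2 of Lemma 4, its average over $y$ is at least $\kappa\sum_r|U_r|=\kappa|B|$.

Two of the pairs used produce the same position only if they have the form $(u,g)$ and $(u,g')$ with $g\ne g'$ and $g(y)=g'(y)$. Call this a *collision* at $y$. Among all $|B|$ pairs, there are at most $2^K|B|$ ways to choose two with the same word. Each such choice collides at fewer than $h$ values of $y$. By (3), the average number of collisions is at most
$$2^K|B|\,h/p\le\kappa|B|/2.$$

The size of $B_y$ is at least the number of pairs used minus the number of collisions at $y$. Hence $|B_y|\ge\kappa|B|/2$ for some $y$.

*Stage 3 loses nothing.* By (2), after the $m$ moves of Stage 2 we have a bundle of size at least
$$(3/2)^K(\kappa/2)^m|A|\ge2|A|.$$
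Its positions are in $S$, so the challenge of each has an answer. Thus in each of them the value of the main token determines the values of the probes. Erasing the probes therefore keeps the positions distinct. This gives a bundle of size at least $2|A|$ at the end of the round. □

### 5.5 Making the System Binary

**Proof of Lemma 3:** We let the prover write each answer one bit at a time.

Let $D$ be a nonempty challenge of a claim $\tau$. For every proper prefix $q$ of the name of an answer in $D$, including the empty prefix, add a claim $(\tau,D,q)$ with a single challenge. Its answers correspond to those of $q0$ and $q1$ that are prefixes of names in $D$. An extension $q'$ of length less than $w_0$ corresponds to the claim $(\tau,D,q')$. An extension of length $w_0$ corresponds to the old claim with that name. Replace $D$ by the challenge whose only answer is $(\tau,D,\text{empty prefix})$.

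Multiply the old ranks by $w_0+1$, and give $(\tau,D,q)$ the new rank of $\tau$ plus $|q|+1$. The result is a binary AND/OR system with name length $w=\Theta(w_0)$, and it is constructed in time $2^{O(w)}$.

A solution $S$ of the game extends to a solution of the new system of size at most $(1+Nw_0)|S|$. Conversely, the old claims in a solution of the new system form a solution of the game. The two parts of Lemma 3 now follow from Lemmas 4, 5 and 6. □
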